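# Sharp Guarantees for Random Reshuffling with Doubly Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Many objectives in machine learning are sums of $n$ terms, each of which can only be estimated by Monte Carlo. Kim, Ko, Ma and Gardner (2024) analyzed SGD with random reshuffling over such estimators (doubly SGD-RR) when every component is strongly convex. We determine the worst-case noise floor of this algorithm up to absolute constants, for convex components with a $\mu$-strongly convex average. Without constraints, with an admissible stepsize $\gamma$ and $p$ minibatches per epoch, the floor is
$$\frac{\gamma}{\mu}\Big(\sigma_b^2+\tau_b^2\min\{1,\gamma Lp\}\Big).$$
Here $\sigma_b^2$ and $\tau_b^2$ are the Monte Carlo and subsampling variances of a minibatch, and $L$ is the smoothness of the *average*. Earlier bounds, even for exact gradients, use the largest or the mean smoothness of the components, which can be $n$ times larger.

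We also identify two situations in which reshuffling loses its advantage. With projections, the gain in the subsampling term can vanish. Under one of the standard expected residual conditions, reshuffling can be slower than independent sampling by a factor of nearly $\sqrt p$, for every stepsize schedule bounded by $1/L$.

## 1 Introduction

Stochastic gradient descent (SGD) is often applied to problems of the form
$$\operatorname*{minimize}_{x\in\mathcal X\subseteq\mathbb R^d}\ \Big\{F(x)\triangleq\frac1n\sum_{i=1}^n f_i(x)\Big\},\qquad f_i(x)=\mathbb E_{\eta\sim\varphi}f_i(x;\eta).$$
Variational inference and randomized smoothing are examples. Each step draws both a minibatch of components and Monte Carlo samples, which the minibatch may share. The resulting gradient is called *doubly stochastic*.

Kim et al. (2024) developed a general theory for these gradients. For independent minibatches, it needs strong convexity of $F$ alone and accepts any of three expected residual (ER) conditions. For random reshuffling, it gives a better dependence on the subsampling noise, but requires strongly convex components and one particular ER condition. That bound also grows with $n$ and with the largest component smoothness, and it comes with no lower bound.

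For exact gradients, Liu (2026a) has since shown that reshuffling is never worse than independent sampling on smooth convex sums. That proof uses the stability of the trajectory when two components are swapped. An ER condition at the solution gives no such stability, because the Monte Carlo noise may depend on the iterate in an irregular way. We work out what remains true with this noise and what fails.

> **Technical Contributions**
>
> - **Theorem 1** bounds the dependence between an iterate and its minibatch, with no continuity assumption on the estimators.
> - **Theorem 2** bounds the error of every iterate for convex components, under all three ER conditions. The subsampling term involves only the smoothness of $F$. To our knowledge, this is new even for exact gradients.
> - **Theorem 3** shows that the noise floor in Theorem 2 is sharp, with and without constraints. It also shows that the earlier guarantee fails for general constraint sets.
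> - **Theorem 4** shows that an extra term in our complexity, which has no analogue under independent sampling, is necessary up to logarithms.

> **Practical Insights**
>
> - **When reshuffling starts to help.** The guaranteed gain appears after about $L/\mu$ epochs. Earlier bounds placed it after $L_{\max}/\mu$ or $\bar L/\mu$ epochs, where $L_{\max}$ and $\bar L$ are the largest and the mean component smoothness.
> - **The ER conditions are not interchangeable.** Noise controlled by the current component is handled as well as under independent sampling. Noise controlled only by the full objective can force much smaller steps.

## 2 Preliminaries

**Notation.** We write $a\lesssim a'$ if $a\le Ca'$ for an absolute constant $C$. The Bregman divergence is $\mathrm D_\phi(y,x)=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle$. A *batch* is a set $P\subseteq\{1,\dots,n\}$ of size $b$, where $b$ divides $n\ge2$. A subscript $P$ denotes the average over $i\in P$. The set $\mathcal X$ is closed and convex, and $x_*$ minimizes $F$ on $\mathcal X$.

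| Symbol | Description |
|---|---|
| $p=n/b$ | Batches per epoch |
| $1/b_{\rm eff}=\frac{n-b}{(n-1)b}$ | Inverse effective sample size |
| $L,\ L_{\max}$ | Smoothness of $F$ and of the components |
| $L_b=\min\{L_{\max},pL\}$ | Smoothness of a batch (Lemma 1) |
| $\tilde L=L(1+\log(L_b/L))$ | $L$ up to a logarithm, at most $L_b$ |
| $h=\mathrm D_F(\cdot,x_*)$, $\ h_P=\mathrm D_{f_P}(\cdot,x_*)$ | Bregman gaps |

### 2.1 Doubly Stochastic Gradients

Each component has a measurable estimator with $\mathbb E_\eta\, g_i(x;\eta)=\nabla f_i(x)$ and $\sigma_i^2=\operatorname{tr}\mathbb V[g_i(x_*)]<\infty$. All estimators are functions of the same $\eta$, so any dependence between them is allowed. Put
$$\tau^2=\frac1n\sum_i\|\nabla f_i(x_*)-\nabla F(x_*)\|^2,\qquad \bar\sigma^2=\operatorname{tr}\mathbb V\Big[\frac1n\sum_i g_i(x_*)\Big].$$
Let $P$ be a uniform batch. The variance formula for sampling without replacement, applied conditionally on $\eta$ in the second line, gives
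$$\tau_b^2\triangleq\mathbb E\|\nabla f_P(x_*)-\nabla F(x_*)\|^2=\frac{\tau^2}{b_{\rm eff}},$$
$$\sigma_b^2\triangleq\mathbb E\|g_P(x_*)-\nabla f_P(x_*)\|^2=\frac1{b_{\rm eff}}\cdot\frac1n\sum_i\sigma_i^2+\Big(1-\frac1{b_{\rm eff}}\Big)\bar\sigma^2 .$$

### 2.2 Doubly SGD-RR

In each epoch, a fresh uniform permutation is cut into $p$ batches. Listing the batches of all epochs as $P_0,P_1,\dots$, the algorithm starts at $x_0\in\mathcal X$ and sets
$$x_{t+1}=\Pi_{\mathcal X}\big(x_t-\gamma\, g_{P_t}(x_t;\eta_t)\big).$$
The $\eta_t\sim\varphi$ are i.i.d. and independent of the permutations. We write $r_t=\mathbb E\|x_t-x_*\|^2$.

### 2.3 Technical Assumptions

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $L_{\max}$-smooth. The average $F$ is $\mu$-strongly convex and $L$-smooth, with $L\le L_{\max}$.

**Assumption 2.** There are $\mathcal A,\mathcal B\ge0$ such that, for every batch $P$ and every $x\in\mathcal X$,
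$$\operatorname{tr}\mathbb V[g_P(x)-g_P(x_*)]\le2\mathcal A\,h_P(x)+2\mathcal B\,h(x).$$

Kim et al. (2024) bound $\operatorname{tr}\mathbb V[g_i(x)-g_i(x_*)]$ by $2\mathcal L_i$ times one of three quantities. With $\mathcal L_{\max}=\max_i\mathcal L_i$, each choice implies Assumption 2 by Jensen's inequality.

- $(\mathrm A^{\rm CVX})$ uses $\mathrm D_{f_i}(x,x_*)$. It gives $(\mathcal A,\mathcal B)=(\mathcal L_{\max},0)$.
- $(\mathrm A^{\rm ITP})$ uses $f_i(x)-f_i(x_*)\ge0$. On $\mathbb R^d$ it forces $\nabla f_i(x_*)=0$ and gives the same pair.
- $(\mathrm B)$ uses $F(x)-F(x_*)$. When $\nabla F(x_*)=0$ it gives $(\mathcal A,\mathcal B)=(0,\mathcal L_{\max})$.

For independent estimators, these constants can be divided by $b$. Averaging $m$ Monte Carlo samples divides $\mathcal A$, $\mathcal B$ and $\sigma_b^2$ by $m$.

### 2.4 The Existing Guarantee

Assume $(\mathrm A^{\rm CVX})$ and that every $f_i$ is $\mu$-strongly convex. The reshuffling theorem of Kim et al. (2024) gives $r_T\le\epsilon$ at the end of an epoch once $T$ is of order
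$$\Big(\frac{L_{\max}+\mathcal L_{\max}}\mu+\frac{\hat\sigma^2}{\mu^2\epsilon}+\sqrt{\frac{L_{\max}}\mu}\,\frac{\sqrt n}{b}\,\frac{\tau}{\mu\sqrt\epsilon}\Big)\log\frac{2r_0}\epsilon,\tag{1}$$
where $\hat\sigma^2=\frac1{bn}\sum_i\sigma_i^2+(\frac1n\sum_i\sigma_i)^2\ge\sigma_b^2$. We quote the first term as their proof gives it; their statement prints $L$ for $L_{\max}$. The underlying noise floor is of order
$$\frac\gamma\mu\Big(\hat\sigma^2+\frac{\tau^2}b\,\gamma L_{\max}p\Big).\tag{2}$$

## 3 Main Results

### 3.1 General Transfer Bound

Write $h_t=h_{P_t}$ and split the gradient as
$$g_{P_t}(x_t;\eta_t)-\nabla F(x_*)=\nabla h_t(x_t)+v_t+M_t.$$
Here $v_t=\nabla f_{P_t}(x_*)-\nabla F(x_*)$ is the subsampling noise and $M_t=g_{P_t}(x_t;\eta_t)-\nabla f_{P_t}(x_t)$ is the Monte Carlo noise.

A *window* is a set $I=\{t_0,\dots,t_0+T-1\}$ made of whole epochs. For a window, put
$$H=\sum_{t\in I}\mathbb Eh_t(x_t),\qquad Q=\sum_{t\in I}\mathbb E\|M_t\|^2.$$

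**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\mu=0$ allowed, and let $\gamma\le1/L_b$. On every window,*
$$\sum_{t\in I}\big|\mathbb E\langle v_t,x_t-x_*\rangle\big|\lesssim\gamma\big(Q+L_bH+T\tau_b^2\big),\tag{3}$$
$$\sum_{t\in I}\mathbb Eh(x_t)\lesssim H+\gamma^2p\tilde L\,Q+\gamma^2L_bT\tau_b^2.\tag{4}$$

The proof is in Appendix A.2.

**Remark 1.** With independent batches, the left side of (3) is zero and the left side of (4) equals $H$. The term $\gamma^2p\tilde LQ$ accounts for Monte Carlo noise that enters directions which only the already used components can correct.

### 3.2 Convergence of Doubly SGD-RR

Define
$$\mathcal L_*=L_b+\mathcal A+\mathcal B+\sqrt{p\tilde L\mathcal B},\qquad \omega=\begin{cases}\min\{1,\gamma Lp\}&\text{if }\mathcal X=\mathbb R^d,\\ 1&\text{otherwise.}\end{cases}$$

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let Assumptions 1 and 2 hold and let $\gamma\le c/\mathcal L_*$. Suppose that either $\gamma\mu p\le1$ or every $f_i$ is $\mu$-strongly convex. Then, for every $t\ge0$,*
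$$\mathbb E\|x_t-x_*\|^2\le Ce^{-c\gamma\mu t}\|x_0-x_*\|^2+C\,\frac\gamma\mu\big(\sigma_b^2+\omega\,\tau_b^2\big).$$

#### 3.2.1 Proof Sketch

We first bound $\gamma H$ by the initial error of the window plus noise. When $\omega=1$, this uses (3). When $\omega<1$, we use the reference path of Mishchenko et al. (2020). That path is almost independent of the current batch, so its Bregman gap is governed by the curvature of $F$. This is where $L$ replaces $L_{\max}$.

Next, (4) and the strong convexity of $F$ show that a window of length about $1/(\gamma\mu)$ contains a time at which the error is small. The error cannot grow much afterwards, so each window is a contraction. The full proof is in Appendix A.3.

#### 3.2.2 Complexity Analysis

Let $\kappa_*=\mathcal L_*/\mu$ if every $f_i$ is $\mu$-strongly convex, and $\kappa_*=\mathcal L_*/\mu+p$ otherwise.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $\mathcal X=\mathbb R^d$, and let $0<\epsilon\le r_0$. Run in stages with halving stepsizes, doubly SGD-RR reaches $r_T\le\epsilon$ with*
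$$T\lesssim\kappa_*\log\frac{2r_0}\epsilon+\frac{\sigma_b^2}{\mu^2\epsilon}+\min\Big\{\frac{\tau_b^2}{\mu^2\epsilon},\ \sqrt{\frac L\mu}\,\frac{\sqrt p\,\tau_b}{\mu\sqrt\epsilon}\Big\}.\tag{5}$$
*With one fixed stepsize, the same holds with the logarithm multiplying every term. For general $\mathcal X$, both statements hold with the first entry of the minimum.*

**Remark 2.** On $\mathbb R^d$, under the hypotheses of (1), no term of (5) exceeds its counterpart in (1) by more than a constant factor, since $\sqrt p\,\tau_b\le\sqrt n\,\tau/b$. There are three gains.

- The factor $\sqrt{L_{\max}}$ becomes $\sqrt L$.
- The subsampling term is capped by its value under independent sampling.
- The exact variance $\sigma_b^2$ replaces $\hat\sigma^2$, which saves a factor of up to $b$ for independent estimators.

Dropping strong convexity of the components costs only $O(\log(2r_0/\epsilon))$ further epochs.

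The same estimates cover objectives that are only convex.

**Corollary 2.** *Let $\mathcal X=\mathbb R^d$, and let Assumptions 1 and 2 hold with $\mu=0$ at some minimizer $x_*$. Suppose $\gamma\le c/\mathcal L_*$ and $\gamma^2p\tilde L\mathcal A\le1$. If $T$ is a multiple of $p$, then*
$$\frac1T\sum_{t<T}\mathbb E[F(x_t)-F(x_*)]\lesssim\frac{r_0}{\gamma T}+\gamma\sigma_b^2(1+\gamma\tilde Lp)+\gamma\tau_b^2\min\{1,\gamma Lp\}.$$

Both corollaries are proved in Appendix A.4.

**Remark 3.** For exact gradients and $b=1$, the condition is $\gamma\le c/L_b$ and the bound is $r_0/(\gamma T)+\gamma\tau^2\min\{1,\gamma Ln\}$. Liu (2026a, Theorem 1) obtains this bound for the averaged iterate with the mean component smoothness $\bar L$ in place of $L$. The ratio $\bar L/L$ can be of order $n$ (Section 4.1).

### 3.3 Lower Bounds

**Theorem 3.** *Let $p\ge2$, $L\ge2\mu$, $0<\gamma\le1/L$ and $\sigma_b,\tau_b\ge0$. Each statement below holds for some problem with these parameters, with $\mu$-strongly convex and $L$-smooth components, $\nabla F(x_*)=0$ and $\mathcal A=\mathcal B=0$.*

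*(i) On $\mathcal X=\mathbb R^3$,*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}r_t\gtrsim\frac\gamma\mu\big(\sigma_b^2+\tau_b^2\min\{1,\gamma Lp\}\big).$$

*(ii) On some closed convex cone $\mathcal X\subset\mathbb R^3$,*
$$\liminf_{t\to\infty}r_t\ge\frac{\gamma}{27\mu}\big(\sigma_b^2+\tau_b^2\big).$$

The proof is in Appendix A.5.

**Remark 4.** The floor in Theorem 2 is therefore sharp in both cases of the definition of $\omega$. For $\sigma_b=0$ and small $\gamma$, part (ii) contradicts (2), so (2) does not hold for general $\mathcal X$. Its proof identifies the projection of a sum of steps with a sequence of projected steps. This is valid on $\mathbb R^d$ but can fail when the projection is active.

The last result concerns the term $\sqrt{p\tilde L\mathcal B}$ in $\mathcal L_*$.

**Theorem 4.** *Let $\kappa=L/\mu\ge2$ and $\mathcal B/L\le p\le\mathcal BL/(64\mu^2)$. Take any deterministic stepsizes $\gamma_t\in(0,1/L]$, which may change at every step. There is an unconstrained problem with $\mu$-strongly convex, $L$-smooth quadratic components and $\sigma_b=\tau_b=0$, satisfying $(\mathrm B)$ with $\mathcal L_i=\mathcal B$, and a start $x_0\neq x_*$, such that*
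$$r_t\ge\frac{r_0}2\exp\Big(-\frac{20\,\mu\log\kappa}{\sqrt{pL\mathcal B}}\;p\lceil t/p\rceil\Big)\qquad\text{for all }t.$$

The proof is in Appendix A.6.

**Remark 5.** Counted in whole epochs, reshuffling thus needs at least $\frac{\sqrt{pL\mathcal B}}{20\mu\log\kappa}\log\frac{r_0}{2\epsilon}$ steps on this class. Independent sampling needs $O(\frac{L+\mathcal B}\mu\log\frac{2r_0}\epsilon)$ steps (Kim et al., 2024, Corollary 2). For $\mathcal B=L$, the ratio is of order $\sqrt p/\log\kappa$. Outside the stated range of $p$, the quantity $\sqrt{pL\mathcal B}/\mu$ is at most $\max\{\mathcal B/\mu,8p\}$.

## 4 Discussions

### 4.1 Applications

**Randomized smoothing.** Let $g_i(x;\eta)=\nabla\ell_i(x+\eta)$, with $\ell_i$ convex and $L_{\max}$-smooth and $\mathbb E\|\eta\|^2<\infty$. Taking expectations in
$$\|\nabla\ell_i(x+\eta)-\nabla\ell_i(x_*+\eta)\|^2\le2L_{\max}\mathrm D_{\ell_i}(x+\eta,x_*+\eta)$$
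gives Assumption 2 with $(\mathcal A,\mathcal B)=(L_{\max},0)$. Theorem 2 then covers unregularized least squares with a design of full column rank. Its component Hessians have rank one, so (1) does not apply when $d>1$.

**Ridge regression.** Let $f_i(x)=\frac12(\langle a_i,x\rangle-y_i)^2+\frac1{2n}\|x\|^2$ with orthonormal $a_i$. Then $L=2/n$, while $\bar L=L_{\max}=1+1/n$. The $\epsilon^{-1/2}$ term in (5) is smaller than the one in (1) by a factor of order at least $\sqrt n$.

### 4.2 Related Works

The closest work is Kim et al. (2024), whose algorithm and conditions we use. The ER condition is due to Gower et al. (2021). Li and Lyu (2024) study reshuffling with noisy gradients in sequential federated learning, under uniformly bounded variance and stepsizes that shrink with the epoch length.

For exact gradients, Mishchenko et al. (2020) proved the floor $\gamma^2nL_{\max}\tau^2/\mu$, assuming either strongly convex components or $\gamma\lesssim1/(nL_{\max})$. Liu (2026a,b) treated convex components with stepsizes of order $1/L_{\max}$, obtained the minimum with the SGD rate, and extended the analysis to quadratic growth. Chen and Zhang (2026) and Liu, Guo and Han (2026) gave last-iterate versions up to logarithms. Li (2026) obtained faster rates under smoothness of the Hessian. Emmanouilidis (2026) surveys the area.

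Our proofs borrow four ideas:

- The swap coupling in Lemma 3 comes from Nagaraj et al. (2019) and Sherman et al. (2021), in the form used by Liu (2026a).
- The reference path in Lemma 4 is that of Mishchenko et al. (2020).
- Piecewise quadratic instances were used by Rajput et al. (2020) and Cha et al. (2023), whose lower bounds concern the objective gap.
- Directions tied to the examples already seen, and iterates that record their own history, appear in generalization lower bounds (Koren et al., 2022; Schliserman et al., 2024).

### 4.3 Conclusions

We determined the worst-case noise floor of doubly SGD-RR and showed that condition $(\mathrm B)$ carries an unavoidable extra cost. Some questions remain open. Theorem 3 concerns fixed stepsizes, and we do not claim that the additive $p$ in $\kappa_*$ is optimal. The instance in Theorem 4 has exponential dimension and a discontinuous estimator, so more regular estimators may behave better.

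**Practical Recommendations.** Suppose a batch shares $m$ Monte Carlo samples. Let $s^2$ be the mean single-sample variance of a component at $x_*$, and let $\chi$ be the mean trace covariance of two distinct components. Then $\sigma_b^2=(s^2+(b-1)\chi)/(mb)$. On $\mathbb R^d$, this term dominates the floor as $\gamma\to0$. When $\chi>0$, a fixed budget $mb$ is therefore better spent on $m$ at high accuracy. Kim et al. (2024) noticed this tendency in their upper bound, and Theorem 3 confirms it for the worst-case error itself.

## References

- Cha, J., Lee, J., and Yun, C. Tighter lower bounds for shuffling SGD: Random permutations and beyond. ICML, 2023.
- Chen, Z. and Zhang, Z. Large-step last-iterate convergence of random-reshuffling stochastic gradient descent. arXiv:2610.19444, 2026.
- Emmanouilidis, K. Random reshuffling: General analysis and improved rates. arXiv:2612.42798, 2026.
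- Gower, R., Sebbouh, O., and Loizou, N. SGD for structured nonconvex functions: Learning rates, minibatching and interpolation. AISTATS, 2021.
- Kim, K., Ko, J., Ma, Y.-A., and Gardner, J. R. Demystifying SGD with doubly stochastic gradients. ICML, 2024. arXiv:2406.00920.
- Koren, T., Livni, R., Mansour, Y., and Sherman, U. Benign underfitting of stochastic gradient descent. NeurIPS, 2022.
- Li, J. Centered permutation prefixes for SGD with random reshuffling. arXiv:2609.04578, 2026.
- Li, Y. and Lyu, X. Sharp bounds for sequential federated learning on heterogeneous data. arXiv:2405.01142, 2024.
- Liu, H., Guo, T., and Han, C. A shadow sequence technique for last-iterate convergence analysis of the random reshuffling method. arXiv:2610.29166, 2026.
- Liu, Z. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005, 2026a.
- Liu, Z. Random reshuffling for smooth convex optimization: Dominates stochastic gradient descent. arXiv:2611.07406, 2026b.
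- Mishchenko, K., Khaled, A., and Richtárik, P. Random reshuffling: Simple analysis with vast improvements. NeurIPS, 2020.
- Nagaraj, D., Jain, P., and Netrapalli, P. SGD without replacement: Sharper rates for general smooth convex functions. ICML, 2019.
- Rajput, S., Gupta, A., and Papailiopoulos, D. Closing the convergence gap of SGD without replacement. ICML, 2020.
- Schliserman, M., Sherman, U., and Koren, T. The dimension strikes back with gradients. Preprint, 2024.
- Sherman, U., Koren, T., and Mansour, Y. Optimal rates for random order online optimization. NeurIPS, 2021.

## Appendix A: Proofs

Let $\mathcal G_t$ be generated by the batches and Monte Carlo samples before time $t$, together with the unordered partition of the current epoch. Given $\mathcal G_t$, the batch $P_t$ is uniform among the $k_t$ unused batches of the epoch, where $k_t$ runs through $p,p-1,\dots,1$. Let $\bar h_t$ and $\bar v_t$ be the averages of $h_P$ and $\nabla f_P(x_*)-\nabla F(x_*)$ over these batches.

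The noise $M_t$ has mean zero given $\mathcal G_t$ and $P_t$. By Assumption 2,
$$\mathbb E\|M_t\|^2\le2\sigma_b^2+4\mathcal A\,\mathbb Eh_t(x_t)+4\mathcal B\,\mathbb Eh(x_t).\tag{6}$$
By induction, all second moments below are finite.

### A.1 Auxiliary Lemmas

**Lemma 1.**

*(a) If $\phi\ge0$ is $\ell$-smooth on $\mathbb R^d$, then $\|\nabla\phi\|^2\le2\ell\phi$ and $\phi(y)\le2\phi(x)+\ell\|x-y\|^2$.*

*(b) The average of $h_P$ over $k$ disjoint batches is $\ell_k$-smooth, where $\ell_k=\min\{L_b,pL/k\}$. Moreover, $\sum_{k=1}^p\ell_k\le p\tilde L$.*

*Proof.* (a) The first claim follows from $0\le\phi(x-\nabla\phi(x)/\ell)\le\phi(x)-\|\nabla\phi(x)\|^2/(2\ell)$. For the second, smoothness and Young's inequality give $\phi(y)\le\phi(x)+\|\nabla\phi(x)\|^2/(2\ell)+\ell\|x-y\|^2$.

(b) Call the average $\phi$. It is convex and $L_{\max}$-smooth. Since $ph-k\phi$ is convex, $\mathrm D_\phi(y,x)\le\frac{pL}{2k}\|y-x\|^2$, so $\phi$ is also $pL/k$-smooth. Finally, $\sum_k\ell_k\le\int_0^p\min\{L_b,pL/k\}\,dk=p\tilde L$. ∎

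In particular, $f_P$ is convex and $L_b$-smooth. For $\gamma\le1/L_b$ and $\Delta=\nabla f_P(x)-\nabla f_P(y)$, cocoercivity gives
$$\|x-y-\gamma\Delta\|^2\le\|x-y\|^2-\gamma^2\|\Delta\|^2.\tag{7}$$

**Lemma 2.** *If $p\ge2$, the sum of $v_t$ over $k$ fixed times in one epoch has second moment $\frac{k(p-k)}{p-1}\tau_b^2\le k\tau_b^2$. If $p=1$, then $v_t=0$. In both cases $\mathbb E\|\bar v_t\|^2\le\tau_b^2/k_t$.*

*Proof.* The $v_t$ of an epoch are exchangeable and sum to zero. Hence $\mathbb E\langle v_s,v_t\rangle=-\tau_b^2/(p-1)$ for $s\ne t$. Expanding the square gives the formula, and $\bar v_t$ is the average over the last $k_t$ times of the epoch. ∎

**Lemma 3.** *Let $\Psi_P$ be nonexpansive maps indexed by batches, and let $\Psi$ be any measurable map. On an epoch $J$ starting at $t_0$, let $y_{t+1}=\Psi_{P_t}(y_t)$, with $y_{t_0}$ being $\mathcal G_{t_0}$-measurable. For each $t\in J$ there is a random vector $y_t'$ that, given $\mathcal G_{t_0}$, has the law of $y_t$ and is independent of $P_t$, and*
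$$\mathbb E\|y_t-y_t'\|^2\le\frac4p\sum_{s\in J}\mathbb E\|\Psi_{P_s}(y_s)-\Psi(y_s)\|^2.$$

*Proof.* Condition on $\mathcal G_{t_0}$. Draw $U$ uniformly from $J$ and exchange the batches at times $U$ and $t$. Call the new order $P'$, and let $y'_t$ be its iterate at time $t$.

For every value of $U$, the order $P'$ is uniform, so $P'$ is independent of $U$. Thus $P_t=P'_U$ is independent of $P'$, and hence of $y'_t$.

If $U\ge t$, then $y_t'=y_t$. If $U=s<t$, nonexpansiveness gives
$$\|y_t-y_t'\|\le\|\Psi_{P_s}(y_s)-\Psi_{P_t}(y_s)\|.$$
Add and subtract $\Psi(y_s)$, use that $(y_s,P_t)$ and $(y_s,P_s)$ have the same law, and average over $U$. ∎

**Lemma 4.** *Let $x_t^*=x_*-\gamma\sum_{s<t}v_s$. Then $x^*_t=x_*$ at epoch boundaries, and*
$$\mathbb E\|x_t^*-x_*\|^2\le\gamma^2p\tau_b^2,\qquad\mathbb Eh_t(x_t^*)\le5\gamma^2pL\tau_b^2.$$

*Proof.* Completed epochs contribute zero to the sum, so Lemma 2 gives the first bound. Apply Lemma 3 with $\Psi$ the identity and $\Psi_P(y)=y-\gamma(\nabla f_P(x_*)-\nabla F(x_*))$. This yields a copy $y'$ of $x_t^*$ with $\mathbb E\|x_t^*-y'\|^2\le4\gamma^2\tau_b^2$.

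The $h_P$ of any partition average to $h$, so $\mathbb Eh_t(y')=\mathbb Eh(x_t^*)\le\frac L2\gamma^2p\tau_b^2$. By Lemma 1(a),
$$\mathbb Eh_t(x_t^*)\le\gamma^2pL\tau_b^2+4\gamma^2L_b\tau_b^2.$$
It remains to use $L_b\le pL$. ∎

### A.2 General Transfer Bound (Theorem 1)

Both inequalities add over epochs, so let $I$ be one epoch. Put $\Gamma=Q+L_bH+p\tau_b^2$.

**Removing the Monte Carlo noise.** Let $y_{t_0}=x_{t_0}$ and $y_{t+1}=\Pi_{\mathcal X}(y_t-\gamma\nabla f_{P_t}(y_t))$. Put $\Delta_t=\nabla f_{P_t}(x_t)-\nabla f_{P_t}(y_t)$. The projection is nonexpansive and $M_t$ is conditionally centered, so (7) gives
$$\mathbb E\|x_{t+1}-y_{t+1}\|^2\le\mathbb E\|x_t-y_t\|^2-\gamma^2\mathbb E\|\Delta_t\|^2+\gamma^2\mathbb E\|M_t\|^2.$$
Therefore
$$\mathbb E\|x_t-y_t\|^2\le\gamma^2Q\quad(t\in I),\qquad\sum_{t\in I}\mathbb E\|\Delta_t\|^2\le Q.\tag{8}$$
This argument proves (8) on longer windows as well.

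**Decoupling the exact trajectory.** We have $\nabla f_{P_t}(y_t)-\nabla F(x_*)=\nabla h_t(x_t)+v_t-\Delta_t$. By Lemma 1(a) and (8), the second moments of these vectors sum to at most $3(2L_bH+p\tau_b^2+Q)\le6\Gamma$. The exact steps are nonexpansive by (7). So Lemma 3, with $\Psi(y)=\Pi_{\mathcal X}(y-\gamma\nabla F(x_*))$, gives
$$\mathbb E\|y_t-y_t'\|^2\le24\gamma^2\Gamma/p.\tag{9}$$

**Proof of (3).** Independence gives $\mathbb E\langle v_t,y'_t-x_*\rangle=0$, and $x_t-y_t$ is $\mathcal G_t$-measurable. Hence
$$\mathbb E\langle v_t,x_t-x_*\rangle=\mathbb E\langle\bar v_t,x_t-y_t\rangle+\mathbb E\langle v_t,y_t-y_t'\rangle.$$
Apply the Cauchy–Schwarz inequality with Lemma 2, (8) and (9). Since $\sum_{k\le p}k^{-1/2}\le2\sqrt p$, the left side of (3) is at most
$$2\gamma\sqrt{p\tau_b^2Q}+\gamma\sqrt{24p\tau_b^2\Gamma}\le7\gamma\Gamma.$$

**Proof of (4).** Three applications of Lemma 1, with (8) and (9), give
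$$\begin{aligned}
\mathbb Eh(x_t)&\le2\,\mathbb Eh(y_t)+L\gamma^2Q,\\
\mathbb Eh(y_t)=\mathbb Eh_t(y'_t)&\le2\,\mathbb Eh_t(y_t)+24L_b\gamma^2\Gamma/p,\\
\mathbb Eh_t(y_t)=\mathbb E\bar h_t(y_t)&\le2\,\mathbb E\bar h_t(x_t)+\ell_{k_t}\gamma^2Q.
\end{aligned}$$
Since $\mathbb E\bar h_t(x_t)=\mathbb Eh_t(x_t)$, summing over the epoch yields
$$\sum_{t\in I}\mathbb Eh(x_t)\le8H+5\gamma^2p\tilde LQ+48\gamma^2L_b\Gamma.$$
The bounds $\gamma L_b\le1$ and $L_b\le p\tilde L$ turn this into (4). ∎

### A.3 Convergence Analysis (Theorem 2)

Put $V=\sigma_b^2+\omega\tau_b^2$ and $\beta=\gamma(L_b+\mathcal A+\mathcal B)$. For $c\le1$, the condition $\gamma\le c/\mathcal L_*$ implies
$$\beta\le c,\qquad\gamma^2p\tilde L\mathcal B\le c^2,\qquad\gamma L_b\le\omega.$$
The implied constants below do not depend on $c$ once $c$ is small enough.

**Lemma 5.** *Let $\gamma\le c/\mathcal L_*$, with $\mu=0$ allowed. On a window, put $r=r_{t_0}$ and $\nu=\gamma^2TV$.*

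*(a) $\gamma H\lesssim r+\nu$ and $\gamma^2Q\lesssim\beta r+\nu$.*

*(b) If $\gamma LT\ge1$, then $r_t\lesssim r_s+\beta r+\nu$ whenever $t_0\le s\le t\le t_0+T$.*

*Proof.* Sum (6) over the window and insert (4). The coefficient of $Q$ on the right is $O(c^2)$, so this term can be absorbed on the left:
$$Q\lesssim T\sigma_b^2+(\mathcal A+\mathcal B)H+\mathcal B\gamma^2L_bT\tau_b^2.\tag{10}$$
Since $\mathcal B\gamma^2L_b\le\omega$, it follows that
$$\gamma^2(Q+L_bH)\lesssim\nu+\beta\gamma H.\tag{11}$$

Set $\tilde r_t=r_t$ if $\omega=1$, and $\tilde r_t=\mathbb E\|x_t-x_t^*\|^2$ if $\omega<1$. We claim that there are $\varepsilon_t\ge0$ with
$$\tilde r_{t+1}\le\tilde r_t-2\gamma\,\mathbb Eh_t(x_t)+\varepsilon_t,\qquad\sum_{t\in I}\varepsilon_t\lesssim\nu+\beta\gamma H.\tag{12}$$

Suppose $\omega=1$. Since $x_*=\Pi_{\mathcal X}(x_*-\gamma\nabla F(x_*))$, nonexpansiveness gives
$$r_{t+1}\le r_t-2\gamma\,\mathbb E\langle\nabla h_t(x_t)+v_t,x_t-x_*\rangle+\gamma^2\big(4L_b\mathbb Eh_t(x_t)+2\tau_b^2+\mathbb E\|M_t\|^2\big).\tag{13}$$
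By convexity, $\langle\nabla h_t(x_t),x_t-x_*\rangle\ge h_t(x_t)$. Now (3) and (11) give (12).

Suppose $\omega<1$. Then $\mathcal X=\mathbb R^d$ and $\omega=\gamma Lp$, and
$$x_{t+1}-x^*_{t+1}=x_t-x_t^*-\gamma\nabla h_t(x_t)-\gamma M_t.$$
By convexity, $\langle\nabla h_t(x_t),x_t-x_t^*\rangle\ge h_t(x_t)-h_t(x_t^*)$. So we may take
$$\varepsilon_t=2\gamma\,\mathbb Eh_t(x_t^*)+\gamma^2\big(2L_b\mathbb Eh_t(x_t)+\mathbb E\|M_t\|^2\big).$$
The first term is at most $10\gamma^2\omega\tau_b^2$ by Lemma 4, and (11) bounds the sum of the others. This proves (12).

In both cases $\tilde r_{t_0}=r$. Summing (12) and absorbing the term $\beta\gamma H$ gives $\gamma H\lesssim r+\nu$. With (11), this proves (a). It also gives $\sum_t\varepsilon_t\lesssim\beta r+\nu$, so (b) holds for $\tilde r$.

To pass from $\tilde r$ to $r$ when $\omega<1$, note that $\gamma LT\ge1$ implies
$$\mathbb E\|x_t^*-x_*\|^2\le\gamma^2p\tau_b^2\le\gamma^2T\omega\tau_b^2\le\nu.\qquad∎$$

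**The case $\gamma\mu p\le1$.** Take a window with $\gamma\mu T\ge1$. Let $y$ be the exact trajectory on the whole window, started at $y_{t_0}=x_{t_0}$. It is a run of the algorithm with $M_t=0$, so (4) and Lemma 5(a) apply to it. With strong convexity of $F$, they give
$$\gamma\mu\sum_{t\in I}\mathbb E\|y_t-x_*\|^2\le2\gamma\sum_{t\in I}\mathbb Eh(y_t)\lesssim r+\nu+\gamma^3L_bT\tau_b^2\lesssim r+\nu.$$
Hence some $s\in I$ satisfies $\mathbb E\|y_s-x_*\|^2\lesssim(r+\nu)/(\gamma\mu T)$. By (8) and Lemma 5(a), $\mathbb E\|x_s-y_s\|^2\lesssim\beta r+\nu$. Applying Lemma 5(b) from time $s$, we obtain an absolute constant $C_1\ge1$ with
$$r_{t_0+T}\le C_1\Big(\frac1{\gamma\mu T}+\beta\Big)r_{t_0}+C_1\nu.$$

Choose $c\le1/(4C_1)$ and $T=p\lceil4C_1/(\gamma\mu p)\rceil$. Then $4C_1\le\gamma\mu T\le4C_1+1$, so $\nu\lesssim\gamma V/\mu$ and $r_{t_0+T}\le r_{t_0}/2+C_1\nu$. Iterating gives $r_{kT}\le2^{-k}r_0+2C_1\nu$. For $kT\le t\le(k+1)T$, Lemma 5(b) gives $r_t\lesssim r_{kT}+\nu$. This proves the theorem in this case, after decreasing $c$ if necessary.

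**The case $\gamma\mu p>1$.** Here $\omega=1$ and the components are $\mu$-strongly convex, so
$$\langle\nabla h_t(x_t),x_t-x_*\rangle\ge h_t(x_t)+\tfrac\mu2\|x_t-x_*\|^2.$$
Lemma 2 gives $|\mathbb E\langle v_t,x_t-x_*\rangle|\le\tau_b\sqrt{r_t/k_t}$. For $c\le1/2$, we also have $4\gamma^2\mathcal B\,\mathbb Eh(x_t)\le2c^2r_t/p\le\gamma\mu r_t/2$.

Insert these bounds and (6) into (13). The coefficient of $\mathbb Eh_t(x_t)$ is nonpositive, so
$$r_{t+1}\le q^2r_t+2\delta_t\sqrt{r_t}+2\gamma^2V\le\big(q\sqrt{r_t}+\delta_t/q\big)^2+2\gamma^2V,$$
where $q=\sqrt{1-\gamma\mu/2}$ and $\delta_t=\gamma\tau_b/\sqrt{k_t}$.

Define $\alpha_0=r_0$, $\zeta_0=0$, $\alpha_{t+1}=q^2\alpha_t+2\gamma^2V$ and $\zeta_{t+1}=q\zeta_t+\delta_t/q$. By induction, $\sqrt{r_t}\le\sqrt{\alpha_t}+\zeta_t$. Clearly $\alpha_t\le q^{2t}r_0+4\gamma V/\mu$.

To bound $\zeta_t$, cut the past into blocks of $N=\lceil1/(\gamma\mu)\rceil\le p$ consecutive times. The values $k_s$ within a block are distinct, so its $\delta_s$ sum to at most $2\gamma\tau_b\sqrt N$. Since $q^N\le e^{-1/4}$, the blocks form a geometric series, and $\zeta_t^2\lesssim\gamma^2\tau_b^2N\lesssim\gamma\tau_b^2/\mu$. ∎

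### A.4 Complexity Analysis (Corollaries 1 and 2)

**Corollary 1.** Let $\mathcal N(\gamma)$ be the noise term in Theorem 2. It is nondecreasing and satisfies $\mathcal N(2\gamma)\le4\mathcal N(\gamma)$. Stage $k$ starts with a fresh shuffle and uses the admissible stepsize $\gamma_k=2^{-k}c/(\mu\kappa_*)$.

Run stage $0$ for $O(\kappa_*\log(2r_0/\epsilon))$ steps, so that the error is at most $\epsilon/2+\mathcal N(\gamma_0)$. Run each later stage for $O(1/(\gamma_k\mu))$ steps, so that the factor $Ce^{-c\gamma_k\mu t}$ is at most $1/8$. By induction, the error after stage $k$ is at most $\epsilon/2+2\mathcal N(\gamma_k)$.

Stop at the first $k$ with $\mathcal N(\gamma_k)\le\epsilon/4$. If $k\ge1$, then $\mathcal N(2\gamma_k)>\epsilon/4$. This bounds $1/(\gamma_k\mu)$ by a constant times the last two terms of (5). The later stages take $O(1/(\gamma_k\mu))$ steps in total, which proves (5). For a fixed stepsize, use this final $\gamma_k$ from the start. For general $\mathcal X$, repeat the argument with $\omega=1$. ∎

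**Corollary 2.** Here $h=F-F(x_*)$. Insert (10) into (4) and use $\gamma^2p\tilde L(\mathcal A+\mathcal B)\le2$ to get
$$\sum_{t<T}\mathbb Eh(x_t)\lesssim H+\gamma^2p\tilde LT\sigma_b^2+\gamma^2L_bT\tau_b^2.$$
Lemma 5(a) gives $H\lesssim r_0/\gamma+\gamma TV$. Use $\gamma L_b\le\omega$ and divide by $T$. ∎

### A.5 Sharpness of the Noise Floor (Theorem 3)

Write $x=(u,w,z)$, start at $x_0=0$, and take
$$f_i(x)=\Phi(u,w)+\tfrac\mu2z^2+a_iu,\qquad\sum_ia_i=0,\qquad\frac1n\sum_ia_i^2=\tau^2=b_{\rm eff}\tau_b^2.$$
Both choices of $\Phi$ below are minimized at the origin, so $x_*=0$. All estimators add the same centered noise of variance $\sigma_b^2$ to the $z$-coordinate. Then
$$\mathbb Ez_t^2\to\frac{\gamma^2\sigma_b^2}{1-(1-\gamma\mu)^2}\ge\frac{\gamma\sigma_b^2}{2\mu}.$$
It remains to produce the subsampling term from $(u,w)$.

**Choice of coefficients.** Let $\xi_t=\frac1b\sum_{i\in P_t}a_i$. Fix $1\le k\le p/2$, and let $S$ be the sum of $\xi_t$ over $k$ times in one epoch. We claim that $a$ can be chosen so that
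$$\mathbb E|S|\ge\Big(\frac{k(p-k)}{3(p-1)}\Big)^{1/2}\tau_b.\tag{14}$$
Draw $a$ uniformly from the sphere defined by the two constraints. For a fixed order, $S$ is a linear form in $a$, so $\mathbb E_aS^4\le3(\mathbb E_aS^2)^2$. Hölder's inequality then gives $\mathbb E_a|S|\ge(\mathbb E_aS^2/3)^{1/2}$. By symmetry, $\mathbb E_aS^2$ does not depend on the order, so it equals the value in Lemma 2. Averaging over orders shows that some $a$ satisfies (14).

**Part (i).** Put $\alpha=\sqrt{\mu/L}$ and
$$\Phi(u,w)=\frac\mu2(u^2+w^2)+\frac L8\big[(u-\alpha w)_+^2+(-u-\alpha w)_+^2\big].$$
This function is $\mu$-strongly convex and $(\mu+L/2)$-smooth, hence $L$-smooth. It is even in $u$, so $|\partial_u\Phi|\le L|u|$. The two positive parts sum to at least $|u|-\alpha w$, so
$$\partial_w\Phi\le\tfrac54\mu w-\tfrac14\sqrt{L\mu}\,|u|.$$

The pair $(u_t,w_t)$ is uniformly bounded, because each step is a contraction followed by a bounded shift. Let $\bar u_T$ and $\bar w_T$ be the averages of $\mathbb E|u_t|$ and $\mathbb Ew_t$ over $t<T$. Averaging the update of $w$ gives
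$$\bar w_T\ge\tfrac15\sqrt{L/\mu}\;\bar u_T-o(1).\tag{15}$$

Take $k=\min\{\lfloor p/2\rfloor,\lfloor1/(\gamma L)\rfloor\}\ge\frac13\min\{p,1/(\gamma L)\}$. The update of $u$ implies
$$\gamma\Big|\sum_{s=t}^{t+k-1}\xi_s\Big|\le|u_t|+|u_{t+k}|+\gamma L\sum_{s=t}^{t+k-1}|u_s|.$$
For at least half of the starting times $t$ in each epoch, these $k$ steps lie within that epoch. Averaging over $t$ and using (14) and $\gamma Lk\le1$ gives
$$3\bar u_T\ge\tfrac12\gamma\tau_b\sqrt{k/6}-o(1).$$
With (15) and Jensen's inequality,
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb Ew_t^2\gtrsim\frac L\mu\gamma^2k\tau_b^2\gtrsim\frac\gamma\mu\tau_b^2\min\{1,\gamma Lp\}.$$

**Part (ii).** Let $\Phi=\frac\mu2(u^2+w^2)$. Choose $\theta\in(0,\pi/4]$ with $\sin^2\theta=\gamma\mu$, and put $\mathcal X=\mathcal C\times\mathbb R$ with $\mathcal C=\{|u|\le w\tan\theta\}$. The pair $X_t=(u_t,w_t)$ satisfies
$$X_{t+1}=\Pi_{\mathcal C}\big((1-\gamma\mu)X_t-\gamma(\xi_t,0)\big).$$

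For a closed convex cone, $\|\Pi_{\mathcal C}(Y)\|\ge\langle Y,e\rangle$ for every unit vector $e\in\mathcal C$. Take $e=(\pm\sin\theta,\cos\theta)$, with the sign opposite to that of $\xi_t$. Its angle with $X_t\in\mathcal C$ is at most $2\theta$, so
$$\|X_{t+1}\|\ge(1-\gamma\mu)(1-2\gamma\mu)\|X_t\|+\gamma\sqrt{\gamma\mu}\,|\xi_t|.$$
The coefficient of $\|X_t\|$ is nonnegative and at least $1-3\gamma\mu$. By (14) with $k=1$, we may assume $\mathbb E|\xi_t|\ge\tau_b/\sqrt3$. Hence $\liminf_t\mathbb E\|X_t\|\ge\tau_b\sqrt{\gamma/(27\mu)}$, and Jensen's inequality finishes the proof. ∎

### A.6 The Cost of Condition (B) (Theorem 4)

**The objective.** Use one coordinate $u_S$ for each $S\subseteq\{1,\dots,n\}$ and one further coordinate $z$. Let
$$f_i=\frac\mu2z^2+\frac12\sum_S\big(\mu+(L-\mu)\mathbf 1_{i\in S}\big)u_S^2.$$
Then $x_*=0$, $\tau_b=0$, and $2F=\mu z^2+R(u)$, where
$$R(u)=\sum_S\big(\mu+(L-\mu)|S|/n\big)u_S^2.$$
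Start with $z=u_\emptyset=1$ and all other coordinates zero, so that $r_0=2$.

**The noise.** Let $\eta$ be a uniform sign. Number the steps of an epoch $j=0,\dots,p-1$, and let $S_j$ be the union of its first $j$ batches. We want every estimator to add $\eta a$ to the $u$-part of the gradient, where $a=0$ at step $0$ and
$$a=\sqrt{\mathcal BR(u)/2}\;\big(e_\emptyset+e_{S_j}\big)\quad\text{at step }j\ge1.$$
This rule defines vectors $u_\pi$ and $a_\pi$ for each finite history $\pi$ of batches and signs. An estimator sees only the current point, so we use $z$ to record the history.

Process the histories one at a time, in order of length, starting with $z=1$ for the empty history. Given $\pi$ of length $t$ with $z_\pi\ne0$, choose $0<\delta_\pi\le\sqrt{\mathcal B\mu}\,|z_\pi|$. Assign to the extension of $\pi$ by $(P,\eta)$ the $z$-value
$$(1-\gamma_t\mu)z_\pi-\gamma_t\eta\,\delta_\pi\frac1b\sum_{i\in P}2^{-i}.$$
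These values are distinct for distinct $(P,\eta)$. By avoiding finitely many choices of $\delta_\pi$, we also make them nonzero and different from all earlier values.

The points $x_\pi=(u_\pi,z_\pi)$ are then distinct and nonzero. Define
$$g_i(x_\pi;\eta)=\nabla f_i(x_\pi)+\eta\big(a_\pi+2^{-i}\delta_\pi e_z\big),$$
and $g_i=\nabla f_i$ at all other points. This estimator is measurable, unbiased and exact at $x_*$. Its variance is at most $\mathcal B(R(u)+\mu z^2)=2\mathcal BF$, so $(\mathrm B)$ holds. By induction, the iterate after history $\pi$ is $x_\pi$.

**One epoch.** Fix an epoch and index its stepsizes by $j$. Let $W_j$ and $R_j$ be the expectations of $u_\emptyset^2$ and $R(u)$ after $j$ of its steps. Put
$$\rho_j=(1-\gamma_j\mu)^2,\qquad\lambda_j=\mu+(L-\mu)j/p,\qquad q_0=0,\qquad q_j=\gamma_j^2\mathcal BR_j/2\quad(j\ge1).$$
Then $W_{j+1}=\rho_jW_j+q_j$. Define $m_0=\mu W_0$ and $m_{j+1}=\rho_jm_j+\lambda_jq_j$. By induction, $m_j\le LW_j$.

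The batches at steps $i,\dots,p-1$ are disjoint from $S_i$. So after $j>i$ steps, the coordinate indexed by $S_i$ has second moment at least $q_i\prod_{i<l<j}\rho_l$, and its weight in $R$ is $\lambda_i$. The coordinate $u_\emptyset$ has weight $\mu$ and second moment at least $W_0\prod_{l<j}\rho_l$. These coordinates are distinct, so adding their contributions gives $R_j\ge m_j$.

With $\psi_j=\gamma_j^2\mathcal B\lambda_j/2$, it follows that $m_{j+1}\ge\rho_j(1+\psi_j)m_j$ for $j\ge1$. Therefore, for $1\le k\le p$,
$$\frac{W_k}{W_0}\ge\Big(\prod_{j<k}\rho_j\Big)\max\Big\{1,\ \frac1\kappa\prod_{1\le j<k}(1+\psi_j)\Big\}.$$

Put $\vartheta=8\mu\sqrt{p/(\mathcal BL)}$. The assumed range of $p$ means that $8/\kappa\le\vartheta\le1$. Using $\max\{1,y\}\ge y^\vartheta$ and $\log\rho_j\ge-4\gamma_j\mu$, we get
$$\log\frac{W_k}{W_0}\ge-\vartheta\log\kappa-4\gamma_0\mu+\sum_{1\le j<k}\big[\vartheta\log(1+\psi_j)-4\gamma_j\mu\big].$$

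Every step satisfies $4\gamma_j\mu\le4/\kappa\le\vartheta/2$. So a bracket with $\psi_j\ge1$ is nonnegative. If $\psi_j<1$, then $\log(1+\psi_j)\ge\psi_j/2$, and minimizing over $\gamma_j$ bounds the bracket below by $-16\mu^2/(\vartheta\mathcal B\lambda_j)$. Moreover,
$$\sum_{j=1}^{p-1}\frac1{\lambda_j}\le\frac{p\log\kappa}{L-\mu}\le\frac{2p\log\kappa}L.$$
The brackets therefore sum to at least $-\frac\vartheta2\log\kappa$. Since $4\gamma_0\mu\le\vartheta\log\kappa$, we conclude that $W_k\ge\kappa^{-5\vartheta/2}W_0$ for every $k\le p$.

**All epochs.** Applying this bound to each of the $\lceil t/p\rceil$ epochs gives
$$r_t\ge\kappa^{-\frac52\vartheta\lceil t/p\rceil}.$$
Since $r_0=2$ and $\frac52\vartheta=20\mu p/\sqrt{pL\mathcal B}$, this is the claim. ∎
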